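# Commute times of time-varying directed graphs and the convergence rate of subgradient-push

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what determines the convergence rate of subgradient-push on a *given* sequence of directed graphs. The known bounds are proportional to $1/(\delta(1-\lambda))$, where $\delta$ measures the imbalance among the nodes and $\lambda$ the speed of consensus. We show that the rate is governed by a different quantity, the *commute variation*, which measures how unevenly a random walk on the graph sequence divides its time between two nodes. Up to a logarithmic factor, the classical subgradient bound holds with the commute variation in place of the sum of squared stepsizes. This requires no connectivity assumption. If the self-weights are bounded away from zero, as they are for bounded out-degrees, then for the usual stepsizes the bound is tight on every graph sequence, again up to logarithmic factors. As an application, we show that the worst-case network factor in the iteration complexity, over $B$-strongly connected sequences on $n$ nodes, is $(n\cdot n!)^B$ up to factors polynomial in $n$ and $B$. The previous bound was $n^{2nB}$.

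## I. Introduction

We study a network of $n$ nodes that minimizes a sum of convex functions, one held by each node, over one-way links that change with time. The basic method for this task is the subgradient-push of Nedić and Olshevsky [1]. It inserts subgradient steps into the push-sum protocol [2], as was done for fixed graphs in [3].

In the analysis of [1], the network enters through the factor $1/(\delta(1-\lambda))$. Here $\delta$ is the smallest push-sum weight that ever occurs and $\lambda$ is a uniform rate of consensus. That paper closes by asking how $\delta$ and $\lambda$ depend on the graphs. We ask a question that comes before this one: *for a given graph sequence, what should stand in place of $1/(\delta(1-\lambda))$?*

We answer with upper and lower bounds in terms of one quantity, which is defined for every graph sequence, horizon and choice of stepsizes. For a fixed graph it reduces to the largest commute time of the random walk. With a constant stepsize, $\delta$ and $\lambda$ remain in the rate only inside a logarithm.

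The closest upper bound is due to Lin and Liu [4], who improve the rate $\ln t/\sqrt t$ of [1] to $1/\sqrt t$ but keep the factor $1/(\delta(1-\lambda))$. Duchi, Agarwal and Wainwright [5] bound dual averaging on fixed undirected graphs from both sides using the spectral gap. The lower bounds in [6]–[8] cover large classes of algorithms, but are proved on specially constructed networks. Wang, He, Alghunaim and Yuan [9] determine the leading noise term of stochastic Push-Pull on each periodic network, for smooth functions. Worst-case errors can also be computed numerically by semidefinite programming [10]. To our knowledge, no formula was known for the worst-case error of a distributed subgradient method on an arbitrary time-varying network, directed or not.

We use several existing ideas. The martingale view of inhomogeneous averaging goes back to Blackwell [11], and the associated quadratic Lyapunov functions appear in [12]. The normalized push-sum weights were identified as an absolute probability sequence in [4]. Our comparison of Riemann sums at successive scales follows Young [13], and the use of a past iterate as a comparison point is familiar from [14]. For methods with a single iterate and smooth functions, the roles of hitting times and of balanced sampling are studied in [15] and [16].

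Section II states the results. Section III studies perturbed push-sum along a random walk. Sections IV and V prove the upper and lower bounds, and Section VI applies them to uniformly strongly connected sequences. Section VII gives examples and Section VIII concludes.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean, and $v_+$ is the entrywise positive part of $v$. Time intervals $[s,t)$ consist of integers. For a sequence $a_t$ or $a(t)$, we write $a(I)$ for its sum over an interval $I$. We put $A(t:s)=A(t)\cdots A(s)$.

## II. Problem, Algorithm and Main Results

The goal is to minimize $F=\sum_{i=1}^n f_i$ over $\mathbb R^d$, where $n\ge2$. Each $f_i$ is convex, with subgradients of norm at most $L_i$. As in [1], we measure the size of a problem by $L=\sum_iL_i$. We assume that $F$ has a minimizer $z^*$, with value $F^*$.

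At time $t$ the nodes communicate over a directed graph $G(t)$ with a self-loop at every node. They use a column-stochastic matrix $A(t)$ whose diagonal entries are at least $\beta>0$. The *standard weights* are $A_{ij}(t)=1/d_j(t)$ for each edge $j\to i$, where $d_j(t)$ is the out-degree of $j$. For these, $1/\beta$ is the largest out-degree. If instead each node keeps half of its mass and divides the rest equally, then $\beta=1/2$ on all graphs.

The sequence is *$B$-strongly connected* if the union of the graphs in each window $[mB,(m+1)B)$ is strongly connected. We assume this only where stated.

### A. The subgradient-push method

Fix a horizon $T\ge2$ and positive stepsizes $\alpha(1),\dots,\alpha(T)$. From arbitrary $x_i(0)\in\mathbb R^d$ and $y_i(0)=1$, the method computes

$$
\begin{aligned}
w_i(t)&=\sum_jA_{ij}(t-1)x_j(t-1), & y_i(t)&=\sum_jA_{ij}(t-1)y_j(t-1),\\
z_i(t)&=w_i(t)/y_i(t), & x_i(t)&=w_i(t)-\alpha(t)g_i(t),
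\end{aligned}\tag{1}
$$

where $g_i(t)$ is any subgradient of $f_i$ at $z_i(t)$. Sums over $t$ run from $1$ to $T$ unless indicated otherwise. Define

$$
S=\sum_t\alpha(t),\qquad \tilde z_i=\frac1S\sum_t\alpha(t)z_i(t),\qquad Q_i=\sum_t\alpha(t)\big(F(z_i(t))-F^*\big).
$$

Thus $Q_i/S$ is the mean error of the iterates at node $i$. By convexity it is at least $F(\tilde z_i)-F^*$, the error studied in [1].

### B. The commute variation

Let $X_0$ be a uniformly random node, and let $X_t$ be the Markov chain that moves from $j$ to $i$ at time $t$ with probability $A_{ij}(t)$. Then $\mathbb P(X_t=i)=y_i(t)/n$. This walk is only a tool of the analysis, and the method remains deterministic. Write $\langle Y\rangle=n\,\mathbb EY$, and define the *local time* at node $i$ by

$$
\ell_i(t)=\frac{\alpha(t)}{y_i(t)}\,\mathbf 1\{X_t=i\}.
$$

It satisfies $\langle\ell_i(t)\psi(X_t)\rangle=\alpha(t)\psi(i)$ for every function $\psi$. One may think of $\ell_i(I)$ as the total stepsize that a particle of mass spends on $f_i$ during $I$.

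Let $\mathcal F_s=\sigma(X_s,\dots,X_{T+1})$. A random partition $\mathcal P$ of $\{1,\dots,T\}$ into intervals is *admissible* if, for each $s$, the event that an interval begins at $s$ belongs to $\mathcal F_s$. All deterministic partitions are admissible. For a scalar random sequence $a$, define the seminorm

$$
[a]=\sup_{\mathcal P\text{ admissible}}\Big\langle\sum_{I\in\mathcal P}a(I)^2\Big\rangle^{1/2}.
$$

The **commute variation** is

$$
V=\max_{j,k}\,[\ell_j-\ell_k]^2 .
$$

The partition into singletons shows that

$$
V\ge W:=\max_i\sum_t\frac{\alpha(t)^2}{y_i(t)}\ge\sum_t\alpha(t)^2, \tag{2}
$$

where the last step uses $\sum_i1/y_i(t)\ge n$.

To specify our logarithmic factor, put

$$
u_i^{jk}(t)=\mathbb E\big[(\ell_j-\ell_k)([1,t))\,\big|\,X_t=i\big]
=\sum_{s=1}^{t-1}\alpha(s)\frac{[A(t-1:s)]_{ij}-[A(t-1:s)]_{ik}}{y_i(t)} . \tag{3}
$$

Let $U$ be the maximum of $|u_i^{jk}(t)|$ over all $i,j,k$ and $t\le T$, and let

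$$
\Lambda=\log_2(2+SU/V).
$$

We have $U\le\max_j\sum_t\alpha(t)/y_j(t)\le V/\min_t\alpha(t)$. Hence $\Lambda=O(\log T)$ for constant or polynomially decaying stepsizes, whatever the graphs are.

**Remark 1.** Deterministic partitions determine $V$ up to a factor $O(\log^2T)$. Let $V_p$ be the value obtained from the partition into consecutive blocks of length $2^p$, for $0\le p\le\lceil\log_2T\rceil$. Every interval is a disjoint union of such blocks, with at most two of each length. Minkowski's inequality therefore gives $\max_pV_p\le V\le2(\sum_p\sqrt{V_p})^2$. Each $V_p$ is an explicit sum, because $\langle\ell_j(s)\ell_i(t)\rangle=\alpha(s)\alpha(t)[A(t-1:s)]_{ij}/y_i(t)$ for $s<t$.

### C. Our results

Our first theorem is the upper bound.

**Theorem 1.** *For every graph sequence, all positive stepsizes and every node $k$,*

$$
F(\tilde z_k)-F^*\le\frac{Q_k}{S}\le\frac{2\sum_i\|x_i(0)-z^*\|^2+C\Lambda^2L^2V}{S}.
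$$

Our second theorem shows that the term $L^2V$ is needed on each individual sequence. In lower bounds, a problem includes a choice of subgradients and may depend on the graphs, the stepsizes and $T$.

**Theorem 2.** *Fix a graph sequence, the stepsizes and $L>0$.*

*(a) There is a problem of size at most $L$, with $d=1$ and only two nonzero functions, in which all nodes start at the minimizer and some node $i$ has*

$$
F(\tilde z_i)-F^*\ge \frac{cL^2\,(V-CW)}{\Lambda^2S}.
$$

*(b) Suppose the stepsizes are nonincreasing and $\alpha(2)\ge\alpha(1)/2$. There is a problem of size at most $L$ in which all nodes start at the minimizer and some node $i$ has*

$$
Q_i\ge\frac{cL^2V}{\Lambda^2+\beta^{-3}}.
$$

So Theorem 1 is tight up to logarithmic factors whenever $\beta$ is bounded below. It is also tight, for any $\beta$, whenever $V$ exceeds a sufficiently large constant multiple of $W$. Some dependence on $\beta$ is unavoidable in (b). On the complete graph with standard weights the method is centralized, and a start at the minimizer gives $Q_i\le L^2V/(2n)$.

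To compare with [1], take standard weights and a $B$-strongly connected sequence, and let $\delta=\inf_{i,t}y_i(t)$. By [1, Lemma 1], there is $\lambda\in(0,1)$ such that, for $x(0)=0$ and arbitrary scalars $g_i(t)$ in (1),

$$
\Big|z_i(t+1)-\frac1n\sum_jx_j(t)\Big|\le\frac8\delta\sum_{s=1}^t\lambda^{t-s}\alpha(s)\sum_j|g_j(s)|. \tag{4}
$$

Put $\Gamma=1/(\delta(1-\lambda))$. For a constant stepsize $\alpha$, define the *commute time of the sequence* by

$$
H_T=\frac{nV}{\alpha^2T}.
$$

Neither $H_T$ nor $\Lambda$ depends on $\alpha$. Let $\mathrm{Err}_T=\inf_\alpha\sup\max_iQ_i/S$, where the supremum is over problems of size at most $L$ with $\|x_i(0)-z^*\|\le R$ for all $i$.

**Corollary 1.** *In this setting $H_T\le Cn\Gamma$ and $\Lambda\le\log_2(2+16\Gamma)$. For $T\ge8n\Gamma$,*

$$
\frac{c}{\Lambda+\beta^{-3/2}}\;RL\sqrt{\frac{H_T}T}\;\le\;\mathrm{Err}_T\;\le\;C\Lambda\,RL\sqrt{\frac{H_T}T}.
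$$

*The upper bound holds for every $T$.*

With a tuned stepsize, the analyses in [1] and [4] give $RL\sqrt{n\Gamma/T}$. They bound $\Gamma$ in the worst case by $n^{2nB}$, up to a polynomial factor. Our last theorem identifies the true worst case.

**Theorem 3.** *Let $\rho=(n\cdot n!)^{-B}$, and use standard weights and a constant stepsize.*

*(a) Every $B$-strongly connected sequence satisfies*

$$
\delta\ge\rho,\qquad H_T\le Cn^2B^2\rho^{-1}\log n,\qquad\Lambda\le CnB\log n.
$$

*(b) Some periodic $B$-strongly connected sequence satisfies*

$$
\delta\le2n^3\rho,\qquad\liminf_{T\to\infty}H_T\ge\frac{c\,\rho^{-1}}{n^3B^2\log n}.
$$

Since $\beta\ge1/n$, the worst-case number of iterations needed to reach a small mean error $\epsilon$ is $(n\cdot n!)^B(RL/\epsilon)^2$, up to factors polynomial in $n$ and $B$. The theorem also determines the smallest possible $\delta$ within a factor $2n^3$.

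The proofs of Theorems 1 and 2 do not show that the nodes approach consensus. They follow the iterate seen by the walk. This iterate performs an incremental subgradient method, disturbed by a martingale that runs backward in time.

## III. Perturbed Push-Sum Along the Walk

In this section the *inputs* $g_i(t)$ in (1) are arbitrary deterministic vectors. We call the resulting trajectory a *run*. The difference of two runs is again a run. Define

$$
Z_t=z_{X_t}(t),\qquad a_t=\sum_i\ell_i(t)g_i(t),\qquad D_t=Z_t-a_t-Z_{t+1}.
$$

Let $\Delta=\langle\sum_t\|D_t\|^2\rangle$. For $I=[s,t)$, let $D^*(I)=\max_{r\in I}\|D([r,t))\|$.

**Lemma 1.** *We have $\mathbb E[D_t\mid\mathcal F_{t+1}]=0$, $\ \langle\|Z_1\|^2\rangle\le\sum_i\|x_i(0)\|^2$, and*

$$
\langle\|Z_{T+1}\|^2\rangle+\Delta+2\Big\langle\sum_ta_t^\top Z_t\Big\rangle=\langle\|Z_1\|^2\rangle+\Big\langle\sum_t\|a_t\|^2\Big\rangle. \tag{5}
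$$

*For every admissible partition,*

$$
\Big\langle\sum_I\|D(I)\|^2\Big\rangle=\Delta,\qquad\Big\langle\sum_ID^*(I)^2\Big\rangle\le4\Delta. \tag{6}
$$

**Proof.** Bayes' rule gives $\mathbb P(X_t=j\mid X_{t+1}=i)=A_{ij}(t)y_j(t)/y_i(t+1)$. By the Markov property and (1),

$$
\mathbb E\big[x_{X_t}(t)/y_{X_t}(t)\,\big|\,\mathcal F_{t+1}\big]=Z_{t+1}.
$$

For $t=0$, Jensen's inequality gives the bound on $Z_1$. For $t\ge1$, the variable on the left is $Z_t-a_t$, so $\mathbb E[D_t\mid\mathcal F_{t+1}]=0$. Squaring $Z_t-a_t=Z_{t+1}+D_t$, taking expectations and summing gives (5).

Let $T+1=\tau_0>\tau_1>\dots>\tau_N=1$ be the endpoints of the partition, with $\tau_m=1$ for $m>N$. Put $I_m=[\tau_{m+1},\tau_m)$. Admissibility gives $\{\tau_m=s\}\in\mathcal F_s$ and $\{r\in I_m\}\in\mathcal F_{r+1}$. So for each $m$, the sums $\sum_{r\ge s}\mathbf 1\{r\in I_m\}D_r$ form a martingale as $s$ decreases. Orthogonality of increments and Doob's $L^2$ inequality, summed over $m$, give (6). ∎

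The next lemma shows that an input with large variation must produce large iterates, unless its individual steps are already large.

**Lemma 2.** *Let $d=1$ and $x(0)=0$. Then $[a]^2\le72N_1+36N_2$, where*

$$
N_1=\sum_{t,i}\alpha(t)|g_i(t)||z_i(t)|,\qquad N_2=\sum_{t,i}\frac{\alpha(t)^2g_i(t)^2}{y_i(t)}.
$$

**Proof.** We have $N_1=\langle\sum_t|a_tZ_t|\rangle$ and $N_2=\langle\sum_ta_t^2\rangle$. Thus (5) gives $\Delta\le2N_1+N_2$.

Fix a path of the walk and an interval $I=[s,t)$. For $s\le r\le t$, put $\omega_r=Z_t+a([r,t))$. Then $\omega_{r+1}=\omega_r-a_r$ and $|\omega_r-Z_r|\le D^*(I)$. Define

$$
\sigma(\omega)=\operatorname{sign}(\omega)\,(|\omega|-D^*(I))_+,\qquad\psi=\sigma|\sigma|.
$$

The derivative $\psi'$ is $2$-Lipschitz, and $|\psi'(\omega_r)|\le2|Z_r|$. Therefore

$$
|\psi(\omega_s)-\psi(\omega_t)|\le\sum_{r\in I}(2|a_rZ_r|+a_r^2).
$$

Also $|a(I)|\le|\sigma(\omega_s)-\sigma(\omega_t)|+2D^*(I)$, and $(v-w)^2\le2\big|v|v|-w|w|\big|$ for real $v,w$. It follows that

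$$
a(I)^2\le4\sum_{r\in I}(2|a_rZ_r|+a_r^2)+8D^*(I)^2.
$$

Sum over an admissible partition and apply (6). ∎

The run with $x(0)=0$, $g_j\equiv1$, $g_k\equiv-1$ and no other inputs has $a=\ell_j-\ell_k$ and $z_i(t)=-u_i^{jk}(t)$. We call it the *linear run*. Applying Lemma 2 to it gives

$$
[\ell_j-\ell_k]^2\le72\sum_t\alpha(t)\big(|u_j^{jk}(t)|+|u_k^{jk}(t)|\big)+72W\le144SU+72W. \tag{7}
$$

Under a sign condition, the iterates in Lemma 2 can be replaced by their time averages.

**Lemma 3.** *Let $d=1$, $x(0)=0$ and $\kappa>0$. Suppose the inputs vanish outside a set $J$ of at most two nodes. For $i\in J$, suppose that $|g_i(t)|\le10\kappa$, and that $g_i(t)\ge\kappa$ whenever $z_i(t)>0$. Then*

$$
[a]^2\le C\Big(\kappa S\sum_{i\in J}|\tilde z_i|+\kappa^2W\Big).
$$

**Proof.** By Lemma 1 and Jensen's inequality,

$$
\langle(Z_{t+1})_+^2\rangle\le\langle(Z_t-a_t)_+^2\rangle\le\langle(Z_t)_+^2-2a_t(Z_t)_++a_t^2\rangle.
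$$

Summing over $t$ gives $2\kappa\sum_t\sum_{i\in J}\alpha(t)z_i(t)_+\le N_2$. Since $|z|=2z_+-z$, we obtain

$$
N_1\le10N_2+10\kappa S\sum_{i\in J}|\tilde z_i|.
$$

Finally $N_2\le200\kappa^2W$, and Lemma 2 applies. ∎

## IV. Convergence Rate of the Subgradient-Push Method

We now prove Theorem 1. By translating and adding constants, we may assume that $z^*=0$ and $f_i(0)=0$. Then $F\ge0$. Fix the node $k$ and put

$$
Q=Q_k,\qquad R_0^2=\sum_i\|x_i(0)\|^2,\qquad b_i=\ell_i-\ell_k,\qquad\Psi=\Big\langle\sum_{t,i}b_i(t)f_i(Z_t)\Big\rangle.
$$

Since $Q=\langle\sum_t\ell_k(t)F(Z_t)\rangle$, we have

$$
\Big\langle\sum_{t,i}\ell_i(t)f_i(Z_t)\Big\rangle=Q+\Psi.
$$

We also have $\langle\sum_t\|a_t\|^2\rangle\le L^2W$. The subgradient inequality gives, for every $v$,

$$
a_t^\top(Z_t-v)\ge\sum_i\ell_i(t)\big(f_i(Z_t)-f_i(v)\big). \tag{8}
$$

Taking $v=0$ and using (5), we obtain

$$
\langle\|Z_{T+1}\|^2\rangle+\Delta+2Q\le K:=R_0^2+L^2W-2\Psi. \tag{9}
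$$

It remains to bound $\Psi$. We approximate it by Riemann sums, measuring time by the local time at $k$.

Let $q=\lceil2\Lambda\rceil$, and let $h_p=2^pV/S$ for $0\le p\le q$. Then

$$
h_0S=V,\qquad U^2S/h_q\le V. \tag{10}
$$

Choose $\theta$ uniformly in $[0,h_q)$, independently of the walk. In the rest of this section, $\langle\cdot\rangle$ also averages over $\theta$. Put $\chi(s)=\ell_k([s,T+1))$. Let $\mathcal P_p$ be the partition in which an interval begins at time $1$, and at each time $s\ge2$ for which $(\chi(s+1),\chi(s)]$ meets the grid $\theta+h_p\mathbb Z$.

For each fixed $\theta$ these partitions are admissible. They have three further properties.

1. Given the walk, an interval of $\mathcal P_p$ begins at $s\ge2$ with probability $\min\{1,\ell_k(s)/h_p\}$.
2. If $I=[s,t)\in\mathcal P_p$, then $\ell_k(I)-\ell_k(s)\le h_p$. This holds because $(\chi(t),\chi(s+1)]$ contains no grid point.
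3. Each interval of $\mathcal P_{p+1}$ is a union of at most two intervals of $\mathcal P_p$. This holds because a real interval that misses the coarser grid contains at most one point of the finer grid.

Define

$$
\Psi_p=\Big\langle\sum_{I=[s,t)\in\mathcal P_p}\ \sum_ib_i(I)f_i(Z_t)\Big\rangle,\qquad
M_p=\Big\langle\sum_{[s,t)\in\mathcal P_p}\|Z_t-Z_s\|^2\Big\rangle.
$$

The main step is a bound on $M_p$ that does not grow with the length of the intervals.

**Lemma 4.** *For every $p$, we have $M_p\le16K+16\Psi_p+32L^2V+2R_0^2$.*

**Proof.** For $I=[s,t)\in\mathcal P_p$, let $v_I=Z_s$ if $s\ge2$, and let $v_I=0$ if $s=1$. Put $M=\langle\sum_I\|Z_t-v_I\|^2\rangle$. Then $M_p\le2M+2R_0^2$.

Squaring $Z_r-v_I-a_r=Z_{r+1}-v_I+D_r$ and summing over $r\in I$ gives

$$
\begin{aligned}
\|Z_t-v_I\|^2={}&\|Z_s-v_I\|^2-2\sum_{r\in I}a_r^\top(Z_r-v_I)+\sum_{r\in I}\big(\|a_r\|^2-\|D_r\|^2\big)\\
&-2\sum_{r\in I}D_r^\top(Z_{r+1}-Z_t)-2D(I)^\top(Z_t-v_I).
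\end{aligned}
$$

We sum over $I$ and take expectations. For fixed $\theta$ and $r$, the right endpoint $t$ of the interval containing $r$ is $\mathcal F_{r+1}$-measurable, and so is $Z_t$. The first term on the second line therefore contributes zero. The last term is at most $2\|D(I)\|^2+\frac12\|Z_t-v_I\|^2$. Using (6) and (8), we find

$$
\tfrac12M\le R_0^2+L^2W+\Delta-2(Q+\Psi)+2\Big\langle\sum_{I,i}\ell_i(I)f_i(v_I)\Big\rangle. \tag{11}
$$

Now write $\sum_i\ell_i(I)f_i(v_I)=\ell_k(I)F(v_I)+\sum_ib_i(I)f_i(v_I)$. Since $F\ge0$ and $F(0)=0$, properties 1 and 2 give

$$
\Big\langle\sum_I\ell_k(I)F(v_I)\Big\rangle\le\Big\langle\sum_{s=2}^T\min\Big\{1,\frac{\ell_k(s)}{h_p}\Big\}\big(\ell_k(s)+h_p\big)F(Z_s)\Big\rangle\le2Q.
$$

Lipschitz continuity and the Cauchy–Schwarz inequality give

$$
\Big\langle\sum_{I,i}b_i(I)f_i(v_I)\Big\rangle\le\Psi_p+L\sqrt{VM}.
$$

Substitute both bounds in (11), and use $\Delta+2Q\le K$. This yields

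$$
\tfrac12M\le2K+2\Psi_p+2L\sqrt{VM}\le2K+2\Psi_p+4L^2V+\tfrac14M,
$$

and the lemma follows. ∎

We next compare the Riemann sums with each other.

**Lemma 5.** *The following bounds hold:*

*(a) $|\Psi-\Psi_0|\le25L^2V+10L\sqrt{VK}$;*

*(b) $|\Psi_p-\Psi_{p+1}|\le L\sqrt{VM_p}$ for $p<q$;*

*(c) $|\Psi_q|\le L\sqrt{VK}+L\sqrt{VM_q}$.*

**Proof.** (a) For $I=[s,t)\in\mathcal P_0$, put

$$
\eta_I=\sum_iL_i\big(\ell_i(I)+\ell_k(I)\big)=\sum_iL_ib_i(I)+2L\ell_k(I).
$$

Property 2 and (10) give $\langle\sum_I\ell_k(I)^2\rangle\le2W+2h_0S\le4V$. By Minkowski's inequality, $\langle\sum_I\eta_I^2\rangle\le25L^2V$.

For $r\in I$ we have $\|Z_r-Z_t\|\le\eta_I+D^*(I)$. Also $\sum_{r\in I}\sum_iL_i|b_i(r)|\le\eta_I$. Hence

$$
|\Psi-\Psi_0|\le\Big\langle\sum_I\eta_I\big(\eta_I+D^*(I)\big)\Big\rangle.
$$

Now apply Cauchy–Schwarz, (6) and $\Delta\le K$.

(b) Suppose $[s,t)\in\mathcal P_{p+1}$ splits into $[s,r)$ and $[r,t)$ in $\mathcal P_p$. Its contribution to $\Psi_p-\Psi_{p+1}$ is

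$$
\sum_ib_i([s,r))\big(f_i(Z_r)-f_i(Z_t)\big).
$$

Intervals that do not split contribute nothing. Summing and applying Cauchy–Schwarz for each $i$ gives the claim.

(c) Fix $i$ and $\theta$. Let $\tau_0>\dots>\tau_N$ be the endpoints of $\mathcal P_q$, as in Lemma 1. Put $Y_m=u^{ik}_{X_{\tau_m}}(\tau_m)$, so that $Y_m=0$ for $m\ge N$. Since $\{\tau_m=s\}\in\mathcal F_s$, the Markov property gives

$$
\mathbb E\big[b_i([1,\tau_m))\mid\mathcal F_{\tau_m}\big]=Y_m.
$$

The variable $f_i(Z_{\tau_m})$ is measurable with respect to both $\mathcal F_{\tau_m}$ and $\mathcal F_{\tau_{m+1}}$. We may therefore replace $b_i(I_m)$ by $Y_m-Y_{m+1}$ in $\Psi_q$. After summation by parts, the contribution of node $i$ to $\Psi_q$ is

$$
\Big\langle f_i(Z_{T+1})Y_0+\sum_{m=1}^{N-1}\big(f_i(Z_{\tau_m})-f_i(Z_{\tau_{m-1}})\big)Y_m\Big\rangle.
$$

Jensen's inequality and the one-interval partition give $\langle Y_0^2\rangle\le V$. Property 1 gives $\langle N-1\rangle\le S/h_q$, so $\langle\sum_{m=1}^{N-1}Y_m^2\rangle\le V$ by (10). By Cauchy–Schwarz and (9), the contribution is at most $L_i\sqrt{VK}+L_i\sqrt{VM_q}$ in absolute value. ∎

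**Proof of Theorem 1.** Let

$$
\Theta=R_0^2+L^2V+\max\{|\Psi|,|\Psi_0|,\dots,|\Psi_q|\}.
$$

Then $K\le2\Theta$, and Lemma 4 gives $M_p\le64\Theta$ for all $p$. Adding the bounds of Lemma 5 gives

$$
\Theta\le R_0^2+26L^2V+C(q+1)L\sqrt{V\Theta}.
$$

The last term is at most $\Theta/2+C\Lambda^2L^2V$. Thus $\Theta\le2R_0^2+C\Lambda^2L^2V$. By (9), $Q\le K/2\le\Theta$. ∎

## V. Lower Bounds for Every Graph Sequence

The input of the linear run attains $V$, but its objective is identically zero and so shows no error. We therefore add a kink to the objective. A strong kink may suppress the motion we want to detect, and a weak one may charge too little for it. We show that one of $O(\Lambda)$ strengths must work.

**Proof of Theorem 2(a).** Choose $j\ne k$ with $[\ell_j-\ell_k]^2=V$. For $p\ge0$, define

$$
\varphi_{2p}(z)=2^{1-p}|z|,\qquad\varphi_{2p+1}(z)=2^{-p}\max\{-z/2,\,3z\}.
$$

Problem $m$ has $f_j(z)=z$, $f_k(z)=\varphi_m(z)-z$, and all other functions zero. Its objective is $\varphi_m$ and its size is at most $4$. Start from $x(0)=0$ and use right derivatives as subgradients. We mark the resulting run with a superscript $m$. Put

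$$
q=\lceil\Lambda\rceil+11,\qquad\mathcal E=\max_{m\le2q}\ \max_i\ S\,\varphi_m(\tilde z_i^m).
$$

*The first run.* Lemma 3 applies to run $0$ with $J=\{j,k\}$ and $\kappa=1$. It gives $[a^0]^2\le C(\mathcal E+W)$.

*Neighboring runs.* Let $p<q$, $\kappa=2^{-p-1}$ and $m\in\{2p,2p+2\}$. The left and right slopes of $\varphi_{2p+1}$ are $(-\kappa,6\kappa)$. Those of $\varphi_m$ are $(-4\kappa,4\kappa)$ or $(-2\kappa,2\kappa)$. Hence $\varphi_{2p+1}'(z)-\varphi_m'(v)\ge\kappa$ whenever $z>v$, and this difference never exceeds $10\kappa$ in absolute value.

Run $2p+1$ minus run $m$ therefore satisfies the hypotheses of Lemma 3 with $J=\{k\}$. Both objectives dominate $\kappa|z|$, so $\kappa S|\tilde z_k^{2p+1}-\tilde z_k^m|\le2\mathcal E$. We conclude that

$$
[a^{2p+1}-a^m]^2\le C(\mathcal E+4^{-p}W).
$$

*The last run.* Let $\kappa=2^{1-q}$, and subtract the linear run from run $2q$. Write $z(t)=z_k^{2q}(t)$ and $u(t)=u_k^{jk}(t)$. The difference has a single input $g(t)$, at node $k$, with $|g(t)|=\kappa$ and $g(t)z(t)=\kappa|z(t)|$. Its iterate at that node is $z(t)+u(t)$.

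By (5), $2\sum_t\alpha(t)g(t)(z(t)+u(t))\le\kappa^2W$. Therefore

$$
\kappa\sum_t\alpha(t)|z(t)|\le\kappa SU+\kappa^2W/2.
$$

So the difference has $N_1\le2\kappa SU+\kappa^2W/2$ and $N_2\le\kappa^2W$. Since $\kappa\le2^{-10}/(2+SU/V)$, Lemma 2 gives

$$
[a^{2q}-(\ell_j-\ell_k)]^2\le144\kappa SU+72\kappa^2W\le V/4.
$$

The triangle inequality for $[\cdot]$ now yields $\sqrt V\le\frac12\sqrt V+Cq\sqrt{\mathcal E}+C\sqrt W$. Thus

$$
V\le C\Lambda^2\mathcal E+CW. \tag{12}
$$

The functions are positively homogeneous. Multiplying them by $L/4$ multiplies the iterates by $L/4$ and the errors by $L^2/16$. This proves (a). ∎

To remove $W$ from (12), we construct a problem that detects individual steps.

**Lemma 6.** *Under the hypotheses of Theorem 2(b), there is a problem of size at most $2$, with positively homogeneous functions and started at its minimizer $0$, for which $Q_j\ge c\beta^3W$ at some node $j$.*

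**Proof.** Let $j$ maximize $\sum_{t=2}^T\alpha(t)^2/y_j(t)$, and call the maximum $\widehat W$. Every $y_i(1)$ is at least $\beta$, and some $y_i(2)$ is at most $1$. Hence $W\le\widehat W+\alpha(1)^2/\beta\le5\widehat W/\beta$.

Take $d=T$, $\epsilon=\beta/4$ and $x(0)=0$. With superscripts now denoting coordinates, let the only nonzero function be

$$
f_j(z)=\max\{0,z^1,\dots,z^d\}+\epsilon\max\{0,-z^1,\dots,-z^d\}.
$$

At time $t$, select a largest coordinate $\nu(t)$ of $z_j(t)$. Use the corresponding unit vector as the subgradient of the first term. For the second term, use $-\epsilon$ times the unit vector of a most negative coordinate, or zero if no coordinate is negative. A coordinate that has never been selected is zero at every node, and such a coordinate exists at each time $t\le T$. So $z_j^{\nu(t)}(t)\ge0$, and these are valid subgradients.

Consider the energy $\sum_i\|x_i(t)_+\|^2/y_i(t)$, which starts at zero. The subgradient step raises it by at most $\epsilon^2\alpha(t)^2/y_j(t)$, and does not raise it at $t=1$. For the mixing step, Cauchy–Schwarz gives, at every node $l$ and coordinate $\nu$,

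$$
\sum_iA_{li}(t)\frac{x_i^\nu(t)_+^2}{y_i(t)}\ge\frac{\big(\sum_iA_{li}(t)x_i^\nu(t)_+\big)^2}{y_l(t+1)}\ge\frac{w_l^\nu(t+1)_+^2}{y_l(t+1)}.
$$

Summing over $l$ and $\nu$ shows that mixing lowers the energy by at least

$$
\gamma_t=\frac{\big(\sum_iA_{ji}(t)x_i^\nu(t)_+\big)^2-w_j^\nu(t+1)_+^2}{y_j(t+1)}\ge0,\qquad\nu=\nu(t).
$$

Consequently $\sum_{t<T}\gamma_t\le\epsilon^2\widehat W$.

For $1\le t<T$, put $\xi_t=\alpha(t+1)^2/y_j(t+1)$, so that $\sum_{t<T}\xi_t=\widehat W$. With $\nu=\nu(t)$, one of three cases occurs.

1. If $w_j^\nu(t)\ge\alpha(t)/2$, then $\alpha(t)F(z_j(t))\ge\beta\xi_t/2$, because $y_j(t+1)\ge\beta y_j(t)$.
2. If $|w_j^\nu(t+1)|\ge\beta\alpha(t)/8$, then $\alpha(t+1)F(z_j(t+1))\ge\beta^2\xi_t/32$.
3. Otherwise $x_j^\nu(t)\le-\alpha(t)/2$, and
$$
\sum_iA_{ji}(t)x_i^\nu(t)_+\ge w_j^\nu(t+1)-A_{jj}(t)x_j^\nu(t)\ge3\beta\alpha(t)/8.
$$
It follows that $\gamma_t\ge\beta^2\xi_t/8$.

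The times in case 3 account for at most $8\epsilon^2\widehat W/\beta^2=\widehat W/2$ of $\sum_t\xi_t$. Cases 1 and 2 use each term of $Q_j$ at most twice. Therefore $Q_j\ge\beta^2\widehat W/128$. ∎

**Proof of Theorem 2(b).** By convexity, $\mathcal E$ is at most the largest $Q_i$ among the problems in part (a). Combine (12) with Lemma 6, and rescale the functions as before. ∎

## VI. Uniformly Strongly Connected Sequences

**Proof of Corollary 1.** Applying (4) to the linear run gives $U\le16\alpha\Gamma$. Also $\alpha^2T\le W\le\alpha^2T/\delta$. The bounds on $\Lambda$ and $H_T$ follow from (2) and (7). Theorem 1 gives

$$
\frac{Q_i}S\le\frac{2nR^2}{\alpha T}+\frac{C\Lambda^2\alpha L^2H_T}{n},
$$

and optimizing over $\alpha$ proves the upper bound.

For the lower bound, fix $\alpha$. Theorem 2(b) provides a problem with mean error at least

$$
\frac{c\,\alpha L^2H_T}{n(\Lambda^2+\beta^{-3})}. \tag{13}
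$$

For a second problem, let $\kappa=\min\{L,nR/(4\alpha T)\}$. Take $f_1(z)=\kappa|z-R|$, all other functions zero, and $x(0)=0$. The average of the $x_i(t)$ is at most $\alpha\kappa T/n\le R/4$. By (4), the iterates differ from this average by at most $8\Gamma\alpha\kappa\le R/4$. The mean error is therefore at least $\kappa R/2$.

If $\kappa=L$, this proves the claim, since $H_T\le CT$. Otherwise, take the geometric mean of $\kappa R/2$ and (13). ∎

**Proof of Theorem 3(a).** Let a nonnegative vector evolve under the matrices $A(t)$. Let $m_k(t)$ be the smallest total mass on a set of $k$ nodes. A node with an out-neighbor in such a set, possibly itself, sends at least a fraction $1/(n-k+1)$ of its mass into the set. In particular, the mass of the set shrinks by at most a factor $n-k+1$ per step.

If $k<n$, some edge enters the set during each window. At that step, at least $k+1$ nodes send this fraction into it. Hence

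$$
m_k((r+1)B)\ge(n-k+1)^{-B}\,m_{k+1}(rB).
$$

Apply this over the last $n-1$ complete windows before time $t$, and allow a factor $n^{-B}$ for the remaining steps. We find that a probability vector has all entries at least $\rho$ after any $nB$ steps. The same recursion gives $y_i(t)\ge\rho$ for all $t$, because the vector $y(0)$ has $m_k(0)\ge1$ for every $k$.

Now let two probability vectors $\mu$ and $\nu$ evolve together. We claim that after $mnB$ steps, and at all later times,

$$
\nu\ge(1-\theta_m)\mu\quad\text{entrywise},\qquad\theta_m=(1-\rho)^m. \tag{14}
$$

This is clear for $m=0$. If it holds for $m$, then $\nu-(1-\theta_m)\mu$ is nonnegative with total mass $\theta_m$. After $nB$ more steps, its $i$th entry is at least $\theta_m\rho\ge\theta_m\rho\mu_i$. This proves (14).

Apply (14) to pairs among $y(t)/n$ and columns $j,k$ of $A(t-1:s)$, with $m=\lfloor(t-s)/(nB)\rfloor$. If $m\ge1$, the fraction in (3) is at most $\theta_m/(n(1-\theta_m))$ in absolute value. If $m=0$, it is at most $1/\rho$. Therefore

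$$
\frac U\alpha\le\frac{nB}\rho+B\sum_{m\ge1}\frac1{e^{\rho m}-1}\le\frac{nB+CB\log(1/\rho)}{\rho}\le\frac{CnB^2\log n}{\rho}.
$$

The remaining claims follow from (7) and from $\Lambda\le\log_2(2+U/\alpha)$. ∎

The construction for part (b) uses two graphs. In $G^\circ$, node $i$ sends to nodes $1,\dots,i$. In $G^\bullet$, it sends to nodes $1,\dots,\min\{i+1,n\}$. The graph $G^\bullet$ is strongly connected. It is a variant of the graphs that Aksoy, Chung and Peng [17] showed to have the most uneven stationary distributions.

**Proof of Theorem 3(b).** An *early* window consists of $G^\bullet$ followed by $B-1$ copies of $G^\circ$. A *late* window has the reverse order. One period of our sequence consists of $m$ early windows and then one late window, with $m$ chosen below.

Track the moments $\mu_k=\mathbb E\binom{X_t-1}{k-1}$. They satisfy $\mu_1=1$ and $\mu_n=y_n(t)/n$. The identity

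$$
\frac1i\sum_{l=1}^i\binom{l-1}{k-1}=\frac1k\binom{i-1}{k-1}
$$

shows that $G^\circ$ replaces $\mu_k$ by $\mu_k/k$. With Pascal's rule, it also shows that $G^\bullet$ replaces $\mu_k$ by at most $(\mu_k+\mu_{k-1})/k$ for $k\ge2$.

Put $\mu_k^*=\prod_{l=2}^k(l^B-1)^{-1}$ and $e_k=\mu_k/\mu_k^*-1$. Then $e_1=0$, and for $k\ge2$ an early window replaces $e_k$ by at most

$$
k^{-B}e_k+(1-k^{-B})e_{k-1}.
$$

At the start of any period, $e_k\le2^n/\rho$. Since $k^{-B}\le1/2$, induction gives $e_k\le2^{n+k}\rho^{-1}(3/4)^m$ after $m$ early windows. Choose $m\le CnB\log n$ so that this bound is at most $1$ for $k=n$. At that time,

$$
\mu_n\le2\mu_n^*\le2n(n!)^{-B}.
$$

The first $B-1$ steps of the late window divide $\mu_n$ by $n^{B-1}$. So $y_n(t)\le2n^3\rho$ at least once in each period of length $(m+1)B$. This bounds $\delta$, and the bound on $H_T$ follows from $V\ge W$. ∎

## VII. Examples

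We give two examples with standard weights and a constant stepsize. They show that $\lambda$ and $\delta$ can each greatly overstate the cost of the network.

*Fixed graphs.* Suppose $G(t)$ is a fixed strongly connected graph. Let $\pi$ be the stationary distribution of the walk, let $h_{jk}$ be its expected hitting time from $j$ to $k$, and let $\tau=\max_{j,k}(h_{jk}+h_{kj})$ be its largest commute time. We use the standard facts [18, Ch. 2] that, for $j\ne k$,

$$
\sum_{r\ge0}\big([A^r]_{ij}-[A^r]_{ik}\big)=\pi_i(h_{ki}-h_{ji}),\qquad\frac1{\pi_j}\le h_{jk}+h_{kj}.
$$

By (3),

$$
u_j^{jk}(t)\to\frac\alpha n\Big(h_{kj}-\frac1{\pi_j}\Big),\qquad u_k^{jk}(t)\to-\frac\alpha n\Big(h_{jk}-\frac1{\pi_k}\Big).
$$

In the normalization of $H_T$, the singleton partition has limiting value $1/\pi_j+1/\pi_k$. Expanding the square shows that the one-interval partition has limiting value $2(h_{jk}+h_{kj})-1/\pi_j-1/\pi_k$. Averaging these two values, and using (7), we get

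$$
\tau\le\liminf_{T\to\infty}H_T\le\limsup_{T\to\infty}H_T\le216\,\tau.
$$

This explains the name of $H_T$. On the directed cycle $\tau=2n$, whereas $n\Gamma\ge cn^3$ because the second eigenvalue has modulus $\cos(\pi/n)$.

*Rare outages.* Take two nodes linked in both directions. In each period of length $N$, let the link $2\to1$ fail for $m<N$ consecutive steps. Then $\delta=2^{-m}$.

The two columns of $A(t-1:s)$ agree if the product includes a step with both links. Otherwise their entries differ by $2^{-(t-s)}$. Hence $|u_i^{12}(t)|\le\alpha/y_i(t)$, and (7) gives $W\le V\le216W$. For large $T$, it follows that $H_T$ has order $1+2^m/N$ and that $\Lambda=O(m)$. When $N\ge2^m$, our bound on the number of iterations is polynomial in $m$, while the bound through $\delta$ is exponential.

## VIII. Conclusions

We have shown that the commute variation governs the worst-case error of subgradient-push on each sequence of directed graphs. The upper bound needs no connectivity assumption. The lower bound matches it up to logarithmic factors when the self-weights are bounded below, or when $V$ is large compared with $W$. For uniformly strongly connected sequences, the worst-case network factor is $(n\cdot n!)^B$ up to polynomial factors.

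Three questions remain open. We do not know whether the powers of $\Lambda$ are necessary. When $\beta$ is small and $V$ is comparable to $W$, our bounds leave a gap polynomial in $1/\beta$. Finally, our lower bounds use the freedom to concentrate $L$ on one or two nodes. The error can be smaller when all the $L_i$ are equal, and it would be useful to characterize it for prescribed values of the $L_i$.
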